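# Combining specialists so that every round counts equally

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider online prediction with specialists, which are experts that may abstain. Freund, Schapire, Singer and Warmuth compare the learner with a fixed mixture of the specialists, renormalized on each round over those that are awake. Their main theorem bounds the regret by the relative entropy between the mixture and the prior, but only after each round is multiplied by the awake mass of the mixture. The plain regret of their algorithm can grow linearly with time. We show how to remove the multipliers. If the awake mass never falls below $U$, our algorithm has log-loss regret at most $2\pi/U$ times the relative entropy, however many rounds and specialists there are. The method extends to the family of algorithms treated by their general transformation. The bound is optimal up to the constant, and the constant cannot be lowered to 1. Our algorithms are not efficient. We give a version that runs in quasi-polynomial time for fixed $U$, and show that polynomial time would yield an efficient test for noisy parities of logarithmic size.

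## 1 Introduction

We consider a learner that predicts a sequence of outcomes with the help of $N$ advisers, any of which may decline to predict on a given round. Such advisers were introduced by Blum [2] and are called *specialists*, or sleeping experts. Since no single specialist need be awake throughout, Freund, Schapire, Singer and Warmuth [7] proposed that the learner compete with a fixed distribution $\mathbf u$ over the specialists, conditioned on the set $E_t$ that is awake on round $t$.

Their main theorem reaches this goal only in part. It bounds a weighted regret, in which round $t$ is multiplied by the *awake mass* $u(E_t)=\sum_{i\in E_t}u_i$. The bound is the relative entropy $\mathbf{RE}(\mathbf u\|\mathbf p)$ between $\mathbf u$ and the prior $\mathbf p$. If the awake mass is *exactly* $U$ on every round, the plain regret is therefore at most $\mathbf{RE}(\mathbf u\|\mathbf p)/U$. This condition is fragile. When specialists correspond to words in a document, for instance, the awake mass changes from one document to the next. We will see that arbitrarily small changes can make the regret of their algorithm linear in the number of rounds $T$.

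Later work has mostly followed two routes. The first generalizes and sharpens the bound on the regret against each specialist over its own waking rounds [3, 6, 8, 15]. Averaging such bounds over $\mathbf u$ brings back the multipliers $u(E_t)$. The second, due to Kleinberg, Niculescu-Mizil and Sharma [13], treats each of the $N!$ rankings of the specialists as an expert. This does control the plain regret, but the relative entropy is replaced by $\ln N!$, so the logarithmic dependence on $N$ is lost.

In this paper we obtain a relative entropy bound on the plain regret. For the log loss, we prove that

$$\text{regret against }\mathbf u\;\le\;\frac{2\pi}{U}\,\mathbf{RE}(\mathbf u\|\mathbf p)\qquad\text{whenever }u(E_t)\ge U\text{ for all }t .$$

For example, take the uniform prior and $U=1/2$. The regret is at most $4\pi\ln N$, where rankings give about $N\ln N$. Against a mixture that is uniform on a tenth of the specialists, it is at most $4\pi\ln 10$. To our knowledge, no bound in terms of $U$ and the relative entropy alone was known for any $U<1$.

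In the first part of the paper we prove this result and extend it to a general transformation of expert algorithms. The learner keeps weights on *committees* of specialists. The size of a committee is random, and its willingness to predict is an oscillating function of the number of its members that are awake. We choose the two together so that a committee drawn from $\mathbf u$ is on average exactly half awake, for every awake mass between $U$ and 1.

In the second part we apply the method to overlapping specialists and remove the need to know $U$. The latter algorithm also retains the original bound of [7], up to an arbitrarily small additive constant. We then derive a bound that contains the ranking bound up to a constant factor, and give a version with finitely many committees.

Finally, we prove lower bounds. For $U<1/2$ the best constant lies between $1.03$ and $2\pi$; we do not determine it. We also give evidence that the efficiency of the algorithms of [7] cannot be kept once the multipliers are removed.

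## 2 The specialist framework

We use the model of [7]. On each round $t=1,\dots,T$:

1. The adversary reveals a nonempty set $E_t\subseteq\{1,\dots,N\}$ and a prediction $x_{t,i}\in[0,1]$ for each $i\in E_t$.
2. The learner predicts $\hat y_t\in[0,1]$.
3. The adversary reveals an outcome $y_t$, and the learner suffers loss $\mathrm L(\hat y_t,y_t)\ge0$.

Let $\Delta_N$ be the set of probability vectors of dimension $N\ge 2$. For $\mathbf u\in\Delta_N$ with $u(E)>0$, let $\mathbf u^E$ be the distribution on $E$ with components $u^E_i=u_i/u(E)$. There are two ways to charge a mixture for round $t$.

- **Average loss:** $\mathrm L^I_{\mathbf u}(\mathbf x_t,y_t)=\sum_{i\in E_t}u_i^{E_t}\,\mathrm L(x_{t,i},y_t)$.
- **Loss of the average prediction:** $\mathrm L^{II}_{\mathbf u}(\mathbf x_t,y_t)=\mathrm L\big(\sum_{i\in E_t}u_i^{E_t}x_{t,i},\,y_t\big)$.

We write $L_A$, $L^I_{\mathbf u}$ and $L^{II}_{\mathbf u}$ for the total losses over all rounds. The *regret* against $\mathbf u$ is $L_A-L^I_{\mathbf u}$ unless we specify the second comparison. All our upper bounds hold for every sequence, so $\mathbf u$ may be chosen in hindsight. We fix a prior $\mathbf p\in\Delta_N$ with positive components and write $\mathbf{RE}(\mathbf u\|\mathbf p)=\sum_iu_i\ln(u_i/p_i)$.

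For the log loss, outcomes are binary, $\mathrm L(\hat y,1)=-\ln\hat y$ and $\mathrm L(\hat y,0)=-\ln(1-\hat y)$. The algorithm **SBayes** of [7] predicts with the weighted average of the awake specialists and applies Bayes' rule among them, preserving their total weight. Theorem 1 of [7] states that

$$\sum_{t=1}^Tu(E_t)\Big(\mathrm L(\hat y_t,y_t)-\mathrm L^I_{\mathbf u}(\mathbf x_t,y_t)\Big)\le\mathbf{RE}(\mathbf u\|\mathbf p).\tag{1}$$

The multipliers in Equation (1) reflect how the algorithm behaves. Take three specialists with the uniform prior, and let every outcome be 1.

- On odd rounds, the first two specialists are awake and predict $2/3$ and $1/3$. **SBayes** predicts $1/2$, and its weights become $(4/9,2/9,1/3)$.
- On even rounds, all three are awake and predict $1/4$, $1/2$ and $1/3$. **SBayes** predicts $1/3$, and its weights become uniform again.

The mixture $\mathbf u=(U,0,1-U)$ always has awake mass at least $U$. Yet the regret against it grows by $(1-U)\ln(4/3)$ every two rounds.

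Rankings avoid this difficulty. If the specialists are ordered by independent exponential clocks with rates $u_i$, the first member of $E$ has distribution $\mathbf u^E$ (this is the Plackett–Luce model [18]). Hence $L^I_{\mathbf u}$ is an average of the losses of rankings. The method of [13] thus gives regret $\ln N!$ for the log loss and $O(\sqrt{TN\ln N})$ for the absolute loss. A preprint of Zhang [22] states, with a proof sketch, a square-root bound on the plain regret that involves the relative entropy. That bound has an additional factor $\sqrt N$, and we do not rely on it.

## 3 Design and analysis of committee algorithms

We begin with the log loss, where the algorithm is easiest to describe. We then give the general transformation and apply it to two other losses.

A *committee* is a finite sequence $c=(c_1,\dots,c_m)$ of specialists, possibly empty and possibly with repetitions. We call its positions *seats*. Replacing a mixture by a random sample from it is an old device, usually credited to Maurey [17]. Used directly, it is not enough here. If the awake mass is $q$, a sample of size $m$ has an awake member with probability $1-(1-q)^m$. To make this constant up to an error of $1/T$, one needs $m$ of order $(\ln T)/U$, and the regret bound then grows with $T$. Nor can we sample until an awake member appears, because the same committee must serve on all rounds.

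### 3.1 Log loss

The following lemma gives a sampling rule with no error at all.

**Lemma 1** *For every $U\in(0,1]$ there are a distribution $\nu$ on $\{0,1,2,\dots\}$, with full support and mean $\pi/U$, and numbers $w(m,k)\in[0,1]$ for $0\le k\le m$, with $w(m,0)=0$ and $w(1,1)>0$, such that the function*

$$f(q)=2\sum_{m=0}^\infty\nu(m)\sum_{k=0}^m\binom mkq^k(1-q)^{m-k}\,w(m,k)\tag{2}$$

*satisfies $f(q)=1$ for $U\le q\le1$, and $1-e^{-\pi q/U}\le f(q)\le1$ for $0\le q\le U$.*

**Proof:** Let $\alpha=\pi/U$ and $\imath=\sqrt{-1}$. Define $g(s)=\sqrt{2/U}\cos(\alpha s)$ for $|s|\le U/2$, and $g(s)=0$ elsewhere. This function is nonnegative and absolutely continuous, with $\int g^2=1$ and $\int (g')^2=\alpha^2$. Let $\hat g(\omega)=\int g(s)e^{-\imath\omega s}ds$. By Plancherel's theorem, $|\hat g|^2/(2\pi)$ is a probability density, and a random variable $\omega$ with this density satisfies

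$$\mathbb E\,\omega^2=\alpha^2,\qquad \phi(q):=\mathbb E\cos(\omega q)=\int g(s)g(s+q)\,ds .$$

Thus $0\le\phi\le1$, and $\phi(q)=0$ for $q\ge U$.

Put $n=(\alpha^2+\omega^2)/(2\alpha)$. Then

$$\Big|1-\frac{\alpha+\imath\omega}{n}\Big|^2=1-\frac{2\alpha}{n}+\frac{\alpha^2+\omega^2}{n^2}=1,$$

so $1-(\alpha+\imath\omega)/n=e^{\imath\theta}$ for an angle $\theta\in(0,2\pi)$ determined by $\omega$. Given $\omega$, let $M$ be Poisson with mean $n$. Let $\nu$ be the distribution of $M$. It has full support, and its mean is $\mathbb E\,n=\alpha$. Define

$$w(m,k)=\mathbb E\Big[\frac{1-\cos(k\theta)}2\;\Big|\;M=m\Big].$$

These numbers lie in $[0,1]$, with $w(m,0)=0$ and $w(1,1)>0$.

Given $M$ and $\omega$, let $K$ be binomial with parameters $M$ and $q$. Since $K$ is independent of $\omega$ given $M$, we have $f(q)=\mathbb E[1-\cos(K\theta)]$. Given $\omega$ alone, $K$ is Poisson with mean $nq$. Therefore

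$$\mathbb E\big[e^{\imath K\theta}\mid\omega\big]=\exp\big(nq(e^{\imath\theta}-1)\big)=e^{-(\alpha+\imath\omega)q}.$$

Taking real parts and averaging over $\omega$ gives $f(q)=1-e^{-\alpha q}\phi(q)$, which has the required properties. ■

Lemma 1 describes a Bernoulli factory [11, 16] whose number of coin tosses is independent of their results. Koskela et al. [14] construct factories of this kind for smooth functions by a different method. We need one that vanishes when $k=0$ and uses $O(1/U)$ tosses on average. The distribution of $\omega$ is due to Bohman [4], and the use of a Poisson count to estimate an exponential without bias is familiar in simulation [1].

For $\mathbf u\in\Delta_N$, let $\bar{\mathbf u}$ be the distribution of a committee whose size is drawn from $\nu$ and whose seats are filled independently from $\mathbf u$. That is, $\bar u(c)=\nu(m)\prod_{j=1}^mu_{c_j}$. Since relative entropy is additive over independent seats,

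$$\mathbf{RE}(\bar{\mathbf u}\|\bar{\mathbf p})=\sum_m\nu(m)\,m\,\mathbf{RE}(\mathbf u\|\mathbf p)=\frac\pi U\,\mathbf{RE}(\mathbf u\|\mathbf p).\tag{3}$$

Suppose that on round $t$ exactly $k$ of the $m$ seats of $c$ are held by awake specialists. The committee then divides a *stake* of $w(m,k)$ equally among these seats. Its stake on specialist $i\in E_t$ is

$$s_{t,i}(c)=\frac{w(m,k)}{k}\,\big|\{j:c_j=i\}\big|,$$

or zero if $k=0$. Under $\bar{\mathbf u}$, each seat is awake independently with probability $u(E_t)$. Given the size and the set of awake seats, each awake seat has distribution $\mathbf u^{E_t}$. Hence

$$\sum_c\bar u(c)\,s_{t,i}(c)=\tfrac12f(u(E_t))\,u_i^{E_t}\qquad(i\in E_t).\tag{4}$$

Note that $f(0)=0$. Here and below, a term with multiplier zero is read as zero.

The algorithm **CBayes** is shown in Figure 1. It keeps a weight for each of countably many committees; a finite version is given in Section 4.4. To avoid infinite losses, we assume for now that the specialists predict in $(0,1)$.

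---

**Parameters:** prior $\mathbf p$; threshold $U$.

**Initialize:** $P_1=\bar{\mathbf p}$.

**Do for** $t=1,2,\dots$

1. Let $\mathbf v_t$ be the distribution on $E_t$ with $v_{t,i}$ proportional to $\sum_cP_t(c)s_{t,i}(c)$.
2. Predict $\hat y_t=\sum_{i\in E_t}v_{t,i}x_{t,i}$.
3. Observe $y_t$. Set $R_{t,i}=x_{t,i}/\hat y_t$ if $y_t=1$, and $R_{t,i}=(1-x_{t,i})/(1-\hat y_t)$ if $y_t=0$.
4. Set $P_{t+1}(c)=P_t(c)\Big(1+\sum_{i\in E_t}s_{t,i}(c)(R_{t,i}-1)\Big)$.

Figure 1: The algorithm **CBayes**.

---

**Theorem 1** *On every sequence and for every $\mathbf u\in\Delta_N$,* **CBayes** *satisfies*

$$\sum_{t=1}^Tf(u(E_t))\Big(\mathrm L(\hat y_t,y_t)-\mathrm L^I_{\mathbf u}(\mathbf x_t,y_t)\Big)\le\frac{2\pi}U\,\mathbf{RE}(\mathbf u\|\mathbf p).$$

*In particular, if $u(E_t)\ge U$ for all $t$, then*

$$L_A\le L^I_{\mathbf u}+\frac{2\pi}U\,\mathbf{RE}(\mathbf u\|\mathbf p).\tag{5}$$

**Proof:** The stakes of a committee sum to at most 1. So the factor in Step 4 is a convex combination of 1 and the positive numbers $R_{t,i}$. Also $\sum_iv_{t,i}(R_{t,i}-1)=0$, so Step 4 preserves the total weight. Thus each $P_t$ is a probability distribution with full support. On each round the factors are bounded away from zero and infinity, so the relative entropies below are finite.

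By concavity of the logarithm and Equation (4),

$$\begin{aligned}\mathbf{RE}(\bar{\mathbf u}\|P_t)-\mathbf{RE}(\bar{\mathbf u}\|P_{t+1})&=\sum_c\bar u(c)\ln\Big(1+\sum_{i\in E_t}s_{t,i}(c)(R_{t,i}-1)\Big)\\&\ge\sum_c\bar u(c)\sum_{i\in E_t}s_{t,i}(c)\ln R_{t,i}\\&=\tfrac12f(u(E_t))\sum_{i\in E_t}u_i^{E_t}\ln R_{t,i}.\end{aligned}$$

Now $\ln R_{t,i}=\mathrm L(\hat y_t,y_t)-\mathrm L(x_{t,i},y_t)$, so the last sum equals $\mathrm L(\hat y_t,y_t)-\mathrm L^I_{\mathbf u}(\mathbf x_t,y_t)$. The theorem follows by adding over $t$, discarding $\mathbf{RE}(\bar{\mathbf u}\|P_{T+1})\ge0$, and applying Equation (3). ■

The first inequality shows what happens if the awake mass sometimes drops below $U$: only those rounds are discounted. Equation (5) also holds when predictions of 0 and 1 are allowed. Indeed, if $L^I_{\mathbf u}$ is finite, no specialist in the support of $\mathbf u$ ever has infinite loss. The committees in the support of $\bar{\mathbf u}$ then keep positive weight, and the same proof applies.

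### 3.2 The general case

As in [7], consider an ordinary expert algorithm given by two maps, defined for every finite number of experts. From a probability vector $\mathbf v$ and predictions $\mathbf x$, it predicts $\mathrm{pred}(\mathbf v,\mathbf x)$. After seeing $y$, it moves to the probability vector $\mathrm{update}(\mathbf v,\mathbf x,y)$. We assume that the update keeps positive weights positive. We also assume that, for constants $a,b>0$ and all arguments,

$$\mathbf{RE}(\mathbf u\|\mathbf v)-\mathbf{RE}\big(\mathbf u\|\mathrm{update}(\mathbf v,\mathbf x,y)\big)\ge a\,\mathrm L\big(\mathrm{pred}(\mathbf v,\mathbf x),y\big)-b\,\mathrm L_{\mathbf u}(\mathbf x,y).\tag{6}$$

Here $\mathrm L_{\mathbf u}$ is either of the two comparison losses, and we write $L_{\mathbf u}$ for its total. Let

$$r_t(\mathbf u)=a\,\mathrm L(\hat y_t,y_t)-b\,\mathrm L_{\mathbf u}(\mathbf x_t,y_t).$$

The general result of [7, Equation (8)] is a specialist algorithm with $\sum_tu(E_t)r_t(\mathbf u)\le\mathbf{RE}(\mathbf u\|\mathbf p)$.

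It will be useful to allow objects other than committees. A *pool* is a countable set with a prior $P_1$ of full support. On each round, every element $c$ of the pool places stakes $s_{t,i}(c)\ge0$ on the awake specialists. The stakes are determined by $E_t$ and sum to at most 1. We require that every awake specialist receive a positive stake from some element, as is the case in all the pools below.

The *pool algorithm* starts from $P_1$ and follows Figure 1 with two changes. In Step 2 it predicts $\hat y_t=\mathrm{pred}(\mathbf v_t,\mathbf x_t)$. In Step 3 it computes $\mathbf v'_t=\mathrm{update}(\mathbf v_t,\mathbf x_t,y_t)$ and sets $R_{t,i}=v'_{t,i}/v_{t,i}$.

**Analysis**

The argument of Section 3.1 used only the average stakes of the comparison distribution.

**Lemma 2** *Let $Q$ be a distribution on the pool, let $\mathbf u\in\Delta_N$, and let $\lambda_1,\dots,\lambda_T\ge0$. Suppose that $\sum_cQ(c)s_{t,i}(c)=\lambda_tu_i^{E_t}$ for all $t$ and all $i\in E_t$. Then the pool algorithm satisfies*

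$$\sum_{t=1}^T\lambda_t\,r_t(\mathbf u)\le\mathbf{RE}(Q\|P_1).$$

**Proof:** We may assume that the right side is finite. Since $\mathbf v_t$ and $\mathbf v_t'$ are positive probability vectors, $R_{t,i}>0$ and $\sum_iv_{t,i}(R_{t,i}-1)=0$. As before, each $P_t$ is a distribution, and concavity gives

$$\mathbf{RE}(Q\|P_t)-\mathbf{RE}(Q\|P_{t+1})\ge\lambda_t\sum_{i\in E_t}u_i^{E_t}\ln R_{t,i}=\lambda_t\Big(\mathbf{RE}(\mathbf u^{E_t}\|\mathbf v_t)-\mathbf{RE}(\mathbf u^{E_t}\|\mathbf v'_t)\Big).$$

By Equation (6), this is at least $\lambda_tr_t(\mathbf u)$. Adding over $t$ completes the proof. ■

The transformation of [7] is the case in which the pool consists of the specialists, each staking 1 on itself when awake. There $Q=\mathbf u$ and $\lambda_t=u(E_t)$. With committees we obtain our main result.

**Theorem 2** *For any expert algorithm as above, the pool algorithm run on committees with threshold $U$ satisfies $\sum_tf(u(E_t))\,r_t(\mathbf u)\le(2\pi/U)\,\mathbf{RE}(\mathbf u\|\mathbf p)$ for every $\mathbf u\in\Delta_N$. In particular, if $u(E_t)\ge U$ for all $t$, then*

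$$L_A\le\frac ba\,L_{\mathbf u}+\frac{2\pi}{aU}\,\mathbf{RE}(\mathbf u\|\mathbf p).\tag{7}$$

**Proof:** By Equation (4), Lemma 2 applies with $Q=\bar{\mathbf u}$ and $\lambda_t=f(u(E_t))/2$. The relative entropy is given by Equation (3). ■

The leading coefficient $b/a$ is that of the original expert algorithm.

### 3.3 Absolute loss

Let $\mathrm L(\hat y,y)=|\hat y-y|$ with $y\in\{0,1\}$. The two comparison losses then coincide. For any learning rate $\eta>0$, the algorithm of [5, 21] satisfies Equation (6) with $a=2\ln\frac2{1+e^{-\eta}}$ and $b=\eta$; see [7, Section 3.3].

Since $a=\eta-2\ln\cosh(\eta/2)\ge\eta-\eta^2/4$ and $L_A\le T$, Equation (7) gives

$$L_A-L_{\mathbf u}\le\frac{\eta T}4+\frac{2\pi}{\eta U}\,\mathbf{RE}(\mathbf u\|\mathbf p).$$

Given $D>0$ and $T$, take $\eta=2\sqrt{2\pi D/(UT)}$. The regret is then at most

$$\sqrt{2\pi DT/U}\tag{8}$$

against every $\mathbf u$ with relative entropy at most $D$ and awake mass always at least $U$.

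### 3.4 Square loss

Let $\mathrm L(\hat y,y)=(\hat y-y)^2$ with $y\in[0,1]$. Vovk's algorithm [21, 9] satisfies Equation (6) for the average loss with $a=b=2$. Theorem 2 therefore gives regret at most $(\pi/U)\,\mathbf{RE}(\mathbf u\|\mathbf p)$.

For the harder comparison we use the exponentiated gradient algorithm of Kivinen and Warmuth [12]. For $0<\eta<2$ it satisfies Equation (6) for $\mathrm L^{II}_{\mathbf u}$ with $a=\eta$ and $b=2\eta/(2-\eta)$; see [7, Section 3.4]. Hence, if $u(E_t)\ge U$ for all $t$,

$$\sum_{t=1}^T(\hat y_t-y_t)^2\le\frac2{2-\eta}\sum_{t=1}^T\big(\mathbf u^{E_t}\cdot\mathbf x_t-y_t\big)^2+\frac{2\pi}{\eta U}\,\mathbf{RE}(\mathbf u\|\mathbf p).$$

This holds even though the sum on the right is not, in general, a convex function of $\mathbf u$.

## 4 Applications

We first give a direct application of Theorem 1. We then apply Lemma 2 to three other pools. Those three results hold for every expert algorithm of Section 3.2.

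### 4.1 Overlapping specialists

Let the prior be uniform, and let $S$ be a set of $k$ specialists of which at least $r\ge1$ are awake on every round. We compare the learner with the rule that follows a random awake member of $S$. Taking $\mathbf u$ uniform on $S$ and $U=r/k$, we get log-loss regret at most

$$2\pi\,\frac kr\,\ln\frac Nk .$$

The applications in [7] use sets with *exactly* one awake member. For decision graphs, the specialists are the edges, and prunings are defined so that every path crosses exactly one terminal edge. Our bound covers any set of $k$ edges that meets every path from the start node to a terminal node. It improves by a factor of $r$ if every such path is met at least $r$ times.

### 4.2 Unknown awake mass

Pools can be combined by taking their disjoint union and dividing the prior among them. If $Q$ is supported on a part that receives prior mass $\beta$, its relative entropy increases by $\ln(1/\beta)$. This lets one algorithm satisfy both the old bound and the new one, without knowing $U$.

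**Theorem 3** *For every $\delta\in(0,1]$ there is a pool for which the following hold for every sequence and every $\mathbf u\in\Delta_N$. First,*

$$\sum_{t=1}^Tu(E_t)\,r_t(\mathbf u)\le\mathbf{RE}(\mathbf u\|\mathbf p)+\delta .$$

*Second, if $U=\min_tu(E_t)$ is positive and $j=\lceil\log_{1+\delta}(1/U)\rceil$, then*

$$\sum_{t=1}^Tr_t(\mathbf u)\le\frac{2\pi(1+\delta)}U\,\mathbf{RE}(\mathbf u\|\mathbf p)+2\ln\frac{2(j+1)(j+2)}\delta .$$

**Proof:** Give mass $1/(1+\delta)$ to the pool of original specialists. For each $j\ge0$, give mass $\delta/\big((1+\delta)(j+1)(j+2)\big)$ to the pool of committees with threshold $U_j=(1+\delta)^{-j}$. These masses sum to 1.

For the first claim, apply Lemma 2 to the original specialists and use $\ln(1+\delta)\le\delta$. For the second, the stated $j$ satisfies $U/(1+\delta)\le U_j\le U$. Apply Lemma 2 to $\bar{\mathbf u}$ in the $j$-th pool of committees, where $\lambda_t=1/2$ for all $t$. ■

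### 4.3 Rankings

A mixture can imitate a ranking by using weights of very different magnitudes. Then $U$ is tiny, and Theorem 2 may be weaker than the bound of [13]. Both situations are covered by the *effective size*

$$d=\sum_{i=1}^N\min\{1,\,u_i/U\},\qquad U=\min_tu(E_t).$$

This number is at least 1. It is at most $1/U$, and at most the size of the support of $\mathbf u$.

**Theorem 4** *There is a pool, depending only on $N$, for which $\sum_tr_t(\mathbf u)\le Cd\ln N$ for every sequence and every $\mathbf u$ with $U>0$. Here $C$ is an absolute constant.*

**Proof:** The pool has two kinds of elements.

- A pair $(H,\rho)$, where $H$ is a set of specialists and $\rho$ is a list of distinct specialists that includes $H$. If $E_t$ meets $H$, the pair stakes 1 on the first awake specialist in $\rho$. Otherwise it stakes nothing.
- A triple $(H,j,\mathbf z)$, where $j\in\{1,\dots,N^2\}$ and $\mathbf z$ is a vector of $N$ nonnegative integers. If $E_t$ misses $H$, the triple stakes like a committee for threshold $1/j$ in which specialist $i$ holds $z_i$ seats. (The order of the seats does not affect the stakes.) Otherwise it stakes nothing.

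By listing indices and nonzero counts, we get a prefix code in which pairs have length $O((1+|\rho|)\ln N)$ and triples have length

$$O\Big((1+|H|)\ln N+\sum_{i:z_i>0}\big(\ln N+\ln(1+z_i)\big)\Big).$$

By Kraft's inequality there is a prior with $P_1(c)\ge2^{-\mathrm{length}(c)}$. Then $\mathbf{RE}(Q\|P_1)$ is at most the expected code length under $Q$.

Given $\mathbf u$, put $h_i=u_i/U$ and $H=\{i:h_i>N\}$, so that $|H|\le d$. We bound the sum of $r_t(\mathbf u)$ separately over two classes of rounds, ignoring a class if it is empty.

*Rounds that meet $H$.* For each $i$ with $u_i>0$, draw an independent exponential variable $\tau_i$ of rate $h_i$. Let $\tau=\max_{i\in H}\tau_i$, and let $\rho$ list the specialists with $\tau_i\le\tau$ in increasing order of $\tau_i$. Let $Q$ be the distribution of $(H,\rho)$. When $E_t$ meets $H$, the first awake specialist in $\rho$ minimizes $\tau_i$ over $E_t$, so it has distribution $\mathbf u^{E_t}$. Thus Lemma 2 applies with $\lambda_t=1$ on these rounds and $\lambda_t=0$ on the others.

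We have $\mathbb E\,\tau\le\sum_{i\in H}1/h_i\le1$. For $i\notin H$, independence gives $\Pr[\tau_i\le\tau]\le\min\{1,h_i\mathbb E\,\tau\}\le\min\{1,h_i\}$. Hence $\mathbb E|\rho|\le d$, and these rounds contribute $O(d\ln N)$.

*Rounds that miss $H$.* Let $V=\sum_{i\notin H}h_i$. Since such a round exists, $1\le V\le N^2$. Let $j=\lceil V\rceil\le2V$, and let $\mathbf u'$ be $\mathbf u$ conditioned on the complement of $H$. On these rounds $(\mathbf u')^{E_t}=\mathbf u^{E_t}$ and $u'(E_t)\ge1/V\ge1/j$. Draw a committee from $\mathbf u'$ with threshold $1/j$, let $\mathbf z$ be its seat counts, and let $Q$ be the distribution of $(H,j,\mathbf z)$. By Equation (4), Lemma 2 applies with $\lambda_t=1/2$ on these rounds and $\lambda_t=0$ on the others.

For $i\in H$ we have $z_i=0$. For $i\notin H$ we have $\mathbb E\,z_i=\pi jh_i/V\le2\pi h_i$ and $h_i\le N$. Therefore

$$\Pr[z_i>0]\le2\pi\min\{1,h_i\},\qquad\mathbb E\ln(1+z_i)\le\ln(1+2\pi h_i)=O\big(\min\{1,h_i\}\ln N\big).$$

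So these rounds also contribute $O(d\ln N)$. ■

Since $d\le N$, the theorem recovers the ranking bounds up to a constant factor. It can be much better than both those bounds and Theorem 2. Suppose that $\mathbf u$ places $k$ specialists, with arbitrary weights, above a diffuse mixture of which at least half is always awake. Then $d\le k+2$, however small $U$ is.

### 4.4 Finite pools

If committees have bounded size, the function in Equation (2) is a polynomial that vanishes at zero. It cannot then equal 1 on an interval. We can, however, get exponentially close while only doubling the coefficient of the relative entropy.

**Theorem 5** *Let $U\in(0,1]$, $\varepsilon\in(0,1)$ and $\ell=\lceil(8/U)\ln(1/\varepsilon)\rceil$. There is a pool consisting of the committees of size at most $\ell$ such that, whenever $u(E_t)\ge U$ for all $t$,*

$$(1-\varepsilon)L_A\le\frac ba\,L_{\mathbf u}+\frac{4\pi}{aU}\,\mathbf{RE}(\mathbf u\|\mathbf p).$$

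**Proof:** Take $\nu$, $w$ and $f$ from Lemma 1 with threshold $U/2$. Draw $M$ from $\nu$ and throw $M$ balls independently and uniformly into $\ell$ bins. Let $M'\le\min\{M,\ell\}$ be the number of nonempty bins. Its distribution $\tilde\nu$ has mean at most $2\pi/U$. Define $\tilde w(m,k)$ as the expectation of $w(M,K)$ given $M'=m$, where $K$ counts the balls in a uniformly random set of $k$ nonempty bins. Then $\tilde w(m,k)\in[0,1]$, $\tilde w(m,0)=0$ and $\tilde w(1,1)>0$. Let $\tilde f$ be given by Equation (2) for $\tilde\nu$ and $\tilde w$.

To evaluate $\tilde f(q)$, mark each of the $\ell$ bins independently with probability $q$. Given the positions of the balls, the marked nonempty bins form a uniformly random subset whose size is binomial with parameters $M'$ and $q$. Hence $\tilde f(q)=2\,\mathbb E\,w(M,K)$, where $K$ now counts the balls in marked bins.

Let $Z$ be the number of marked bins. Given $M$ and the marks, $K$ is binomial with parameters $M$ and $Z/\ell$. So $\tilde f(q)=\mathbb E\,f(Z/\ell)$. For $q\ge U$, Chernoff's bound gives $\Pr[Z<\ell q/2]\le e^{-\ell q/8}\le\varepsilon$, and therefore $1-\varepsilon\le\tilde f(q)\le1$.

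Now form committees using $\tilde\nu$ and $\tilde w$. The proof of Theorem 2 gives

$$\sum_t\tilde f(u(E_t))\,r_t(\mathbf u)\le\frac{4\pi}U\,\mathbf{RE}(\mathbf u\|\mathbf p).$$

The claim follows because losses are nonnegative. ■

The tables $\tilde\nu$ and $\tilde w$ have $O(\ell^2)$ entries and depend only on $U$ and $\varepsilon$. Given these tables, a round takes $N^{O(\ell)}$ arithmetic operations and one step of the expert algorithm. If losses are at most 1, the choice $\varepsilon=1/T$ adds at most 1 to the loss bound. For fixed $U$ the running time is then $N^{O(\ln T)}$.

## 5 Lower bounds

### 5.1 Regret

We use a product construction. Given a game with a few specialists, its *$m$-fold product* has one specialist for each $m$-tuple of the original ones, and the product prior. It is played in $m$ phases, and in phase $j$ a tuple behaves like its $j$-th entry. For a product mixture, the awake mass and comparison loss in phase $j$ are those of the $j$-th factor, and the relative entropies add.

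First take the prior $(U/2,U/2,1-U)$, omitting the third specialist if $U=1$. Only the first two specialists are awake, and they predict 0 and 1. Moving their joint mass onto the better one gives a mixture with awake mass $U$ and relative entropy $U\ln2$. In the $m$-fold product the relative entropy is $D=mU\ln2$.

With one round per phase, this mixture has no loss. The adversary can force on the learner a log loss of $m\ln2=D/U$, or a square loss of $m/4$. With $n$ rounds per phase and fair coin flips as outcomes, the expected absolute-loss regret is $\Omega(m\sqrt n)=\Omega(\sqrt{DT/U})$. Thus Equations (5) and (8) are optimal up to constant factors, in the worst case over priors.

The awake mass was constant in these examples. When it varies, the problem is strictly harder: no algorithm achieves the bound $\mathbf{RE}(\mathbf u\|\mathbf p)/U$ of [7], even with an added term depending on $U$.

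**Theorem 6** *There is an absolute constant $\kappa>0$ with the following property. For every $U\in(0,1/2)$ and $m\ge1$ there is a prior $\mathbf p$ on $4^m$ specialists such that, for every deterministic algorithm under the log loss, some sequence and some $\mathbf u$ with $\min_tu(E_t)\ge U$ satisfy*

$$L_A\ge L^I_{\mathbf u}+\frac{1.03}U\,\mathbf{RE}(\mathbf u\|\mathbf p)+\kappa m .$$

**Proof:** By the product construction, it suffices to treat $m=1$. Let $\mathbf p=(U/2,U/2,U,1-2U)$, and let $\beta>0$ be small. On the first round, specialists 1 and 3 are awake and predict $9\beta/16$ and $\beta$. If the outcome is 0, the game ends. Otherwise there is a second round, on which specialists 1 and 2 are awake and predict 1 and 0. We assign a mixture to each of the three possible outcome sequences.

| Outcomes | $\mathbf u$ | $\exp(-L^I_{\mathbf u})$ | $\mathbf{RE}/U$ |
|---|---|---|---|
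| $0$ | $\mathbf p$ | $(1-9\beta/16)^{1/3}(1-\beta)^{2/3}$ | $0$ |
| $1,1$ | $(U,0,U,1-2U)$ | $3\beta/4$ | $\ln2$ |
| $1,0$ | $(0,U,U,1-2U)$ | $\beta$ | $\ln2$ |

In each case the awake mass is always at least $U$. Following Shtarkov's argument [19], we add up $\exp\big(-L^I_{\mathbf u}-1.03\,\mathbf{RE}(\mathbf u\|\mathbf p)/U\big)$ over the three rows. The sum is

$$Z=1+\Big(\frac74\,2^{-1.03}-\frac{41}{48}\Big)\beta+O(\beta^2).$$

Since $2^{1.03}<2.043<84/41$, we can fix $\beta$, independently of $U$, so that $Z>1$. The three values of $\exp(-L_A)$ sum to 1. For one of the sequences, therefore, $\exp(-L_A)$ is at most $1/Z$ times the corresponding term. This proves the theorem with $\kappa=\ln Z$. ■

### 5.2 Running time

Kanade and Steinke [10] showed that competing with all rankings is at least as hard as agnostically learning disjunctions. We show that a computational obstacle remains even against mixtures that are always 99% awake.

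In the *noisy $k$-parity problem* we receive independent examples $(\mathbf z,y)$, with $\mathbf z$ uniform in $\{0,1\}^n$. In the null case, $y$ is an independent fair bit. In the planted case there is an unknown set $S$ of $k\ge1$ coordinates, and $y$ equals $\sum_{j\in S}z_j\bmod2$, flipped independently with probability $1/4$. The task is to tell the two cases apart.

**Theorem 7** *For every $U\in(0,1)$ there is $\gamma\in(0,1)$ with the following property. Suppose that an algorithm for $n+1$ specialists and $T$ rounds has log-loss regret at most $B\ge0$ against every $\mathbf u$ with $\min_tu(E_t)\ge U$. If $\gamma^{2k}T\ge32(B+64)$, then one run of the algorithm solves the noisy $k$-parity problem with error probability at most $1/8$.*

**Proof:** Let $\mu=(1-U)/U$, $\gamma=(1-e^{-\mu})/(2e)$ and $\sigma=\gamma^k/4$. The hypothesis says that $\sigma^2T\ge2B+128$. We turn each example into a round with outcome $y$. Specialist 0 is always awake and predicts $(1-\sigma)/2$. Specialist $j\ge1$ is awake when $z_j=1$ and predicts $1/2$. We answer "planted" if $L_A\le T\ln2-64$.

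In the null case, $2^Te^{-L_A}$ has expectation 1. By Markov's inequality we err with probability at most $e^{-64}$.

In the planted case, let $u_0=U$ and $u_j=(1-U)/k$ for $j\in S$. The awake mass is always at least $U$. For a single round, let $K=\sum_{j\in S}z_j$ and

$$G=\ln2-\mathrm L^I_{\mathbf u}(\mathbf x,y)=\frac{\ln\big(1+\sigma(-1)^y\big)}{1+\mu K/k}.$$

Since $K$ is binomial with parameters $k$ and $1/2$,

$$\mathbb E\,\frac{(-1)^K}{1+\mu K/k}=\int_0^\infty e^{-s}\Big(\frac{1-e^{-s\mu/k}}2\Big)^kds\ge\gamma^k=4\sigma,$$

where the inequality keeps only the range $s\ge k$. We also have $\mathbb E[(-1)^y\mid\mathbf z]=(-1)^K/2$. For $|x|\le1/2$, we have $\ln(1+x)\ge x-x^2$ and $|\ln(1+x)|\le2|x|$. It follows that $\mathbb E\,G\ge2\sigma^2-\sigma^2=\sigma^2$ and $\mathrm{Var}\,G\le4\sigma^2$.

By Chebyshev's inequality, the sum of $G$ over all rounds is at least $\sigma^2T/2$, except with probability at most $16/(\sigma^2T)\le1/8$. When it is, $L_A\le T\ln2-\sigma^2T/2+B\le T\ln2-64$. ■

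Fix $U<1$ and $\delta>0$. By Theorem 7, a polynomial-time algorithm with regret $\mathrm{poly}(N)\,T^{1-\delta}$ would solve the noisy $k$-parity problem in time polynomial in $n$ and $2^k$. We know of no such method; Valiant's algorithm [20], for example, takes time $n^{\Theta(k)}$. If time $n^{\Omega(k)}$ is necessary for $k=\lceil\ln n\rceil$, then the exponent in the running time $N^{O(\ln T)}$ of Section 4.4 is optimal up to a constant factor.
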